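\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\begin{document}
\begin{center}
{\bf \large $P_{\#}$-Matrices: Complementarity Is Intractable\\ Already at Nullity One}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A real square matrix $A$ is a $P$-matrix when it reverses the sign of no nonzero vector, and a $P_{\#}$-matrix when this is demanded only of the vectors in its range. In either case, for every $q$, the linear complementarity problem LCP$(A,q)$ has at most one solution in the range of $A$. For $P$-matrices, finding this solution is not NP-hard unless NP $=$ coNP. We prove that the situation changes as soon as the rank drops by one. For $P_{\#}$-matrices of nullity one, deciding whether the solution exists is polynomial time equivalent to unambiguous satisfiability, and hence is NP-hard under randomized reductions. This remains true when the matrix is also required to be Karamardian. It follows that injective maps from $\mathbb{R}^n$ to $\mathbb{R}^{n+1}$ that are linear on each orthant are hard to invert. The same method shows that every matrix class lying between the $P$-matrices and the union of the $Q_0$-matrices, the $R_0$-matrices and the semimonotone matrices is coNP-hard to recognize. A question of Sivakumar, Sushmitha and Wendler on $P_{\#}$-matrices is also answered, in the negative.
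\end{abstract}

{\bf AMS Subject Classification (2020):} 90C33, 68Q17, 15B48

{\bf Keywords:} Linear complementarity problem; $P$-matrix; $P_{\#}$-matrix; Karamardian matrix; sign reversal; unambiguous satisfiability.

\section{Introduction and Motivation}
Inequalities between vectors or matrices are understood entrywise. We write $e$ for the all ones vector of the appropriate length, $x*y$ for the entrywise product of $x$ and $y$, and $\Vert x\Vert$ for the maximum norm. The range of a matrix $A$ is $R(A)$, and its {\it nullity} is the dimension of its null space. In computational statements, all data are rational numbers written in binary.

For $A\in\mathbb{R}^{n\times n}$ and $q\in\mathbb{R}^n$, a solution of the {\it linear complementarity problem} LCP$(A,q)$ is a vector $x$ with
$$x\geq 0,\qquad Ax+q\geq 0,\qquad x^T(Ax+q)=0.$$
The matrices for which this problem is best behaved are the {\it $P$-matrices}, those with positive principal minors.

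\begin{thm}[see \cite{cps,fp}]\label{pthm}
For a real square matrix $A$, the following are equivalent:\\
$(a)$ $A$ is a $P$-matrix.\\
$(b)$ $x*Ax\leq 0\Longrightarrow x=0$.\\
$(c)$ LCP$(A,q)$ has exactly one solution for every $q$.
\end{thm}

A few other classes will be needed. A matrix $A$ belongs to $P_0$ if its principal minors are nonnegative, and to $R_0$ if zero is the only solution of LCP$(A,0)$. It belongs to $Q$ if LCP$(A,q)$ is solvable for every $q$, and to $Q_0$ if LCP$(A,q)$ is solvable whenever its two inequalities are consistent. It belongs to $S$ if $Ax>0$ for some $x>0$. Finally, it belongs to $E_0$, the class of {\it semimonotone} matrices, if every nonzero $x\geq 0$ has an index $i$ with $x_i>0$ and $(Ax)_i\geq 0$. The first two statements below may be found in \cite{cps}; the third is due to Aganagi\'c and Cottle \cite{ac}.

\begin{thm}\label{classes}
$P_0\subseteq E_0$, \ $Q=Q_0\cap S$ \ and \ $P_0\cap Q\subseteq R_0$.
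\end{thm}

Let us turn to computation. Deciding the solvability of an LCP is NP-complete \cite{chung}, even for $P_0$-matrices \cite{kmny}. Whether LCPs with $P$-matrices can be solved in polynomial time is a long standing open problem; see \cite{mvv} for a recent account. Megiddo \cite{meg} showed that solving them is not NP-hard unless NP $=$ coNP, and the problem belongs to the class UEOPL of total search problems \cite{fgms}. Such results rest on the fact that the sign condition $(b)$ above, which on its face only excludes a second solution, also forces a solution to exist. One would like to know what the sign condition is worth on its own.

The {\it $P_{\#}$-matrices} of Rajesh Kannan and Sivakumar \cite{rs} provide a setting for this question. Here, condition $(b)$ is imposed only for $x\in R(A)$. Uniqueness survives: for every $q$, at most one solution of LCP$(A,q)$ lies in $R(A)$ \cite{js}. Sivakumar, Sushmitha and Wendler \cite{ssw} examined how far the analogy with $P$-matrices extends, and introduced the companion class of {\it Karamardian matrices}. A $P_{\#}$-matrix of nullity zero is a $P$-matrix, and so nullity one is the smallest possible departure from the classical case. It amounts to adding one linear equation to the LCP and asking for the sign condition on the corresponding hyperplane.

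In this article, we determine the complexity of this problem. By a {\it formula} we mean a Boolean formula in conjunctive normal form, with at least one clause and no empty clause. {\it Unambiguous satisfiability} (USAT) is the problem of deciding whether a formula is satisfiable, under the promise that it has at most one satisfying assignment. It is NP-hard under randomized reductions, in the following sense.

\begin{thm}[Valiant and Vazirani \cite{vv}]\label{vvthm}
There is a randomized polynomial time algorithm that transforms a formula $\varphi$ into a formula $\varphi'$ with these properties. If $\varphi$ is unsatisfiable, so is $\varphi'$. If $\varphi$ is satisfiable, then $\varphi'$ has exactly one satisfying assignment with probability at least inverse polynomial in the size of $\varphi$. In particular, a polynomial time algorithm for USAT implies NP $=$ RP.
\end{thm}

Our main result (Theorem \ref{main}) states that, for $P_{\#}$-matrices of nullity one, deciding whether LCP$(A,q)$ has a solution in $R(A)$ is polynomial time equivalent to USAT. It is routine to encode a formula in an LCP whose solutions, for one particular $q$, correspond to the satisfying assignments. Uniqueness for the given instance is also the promise in the recent work of Ghosh, Goldberg and Hollender \cite{ggh} on bimatrix games. The difficulty here is that uniqueness must hold for {\it all} $q$, with only {\it one} extra equation available to enforce it.

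Our second result concerns recognition. Coxson \cite{cox} proved that recognizing $P$-matrices is coNP-complete, and Tseng \cite{tseng} did the same for several other classes. Recently, Ma, V\'egh and Vladu \cite[Theorem 1.3]{mvv} showed that every class between $P$ and $P_0$ is coNP-hard. We extend this to every class between $P$ and $Q_0\cup R_0\cup E_0$ (Theorem \ref{sandwich}). Thus, unless P $=$ NP, no efficiently testable sufficient condition for the $Q$-property covers all $P$-matrices.

The article is organized as follows. Section \ref{secphash} gives a bordering construction of $P_{\#}$-matrices of nullity one (Proposition \ref{border}), which also settles a question from \cite{ssw} (Example \ref{notkar}). In Section \ref{seccirc}, we express sign reversal in terms of circuits and construct a circuit that is a strict contraction when a given formula is unsatisfiable (Theorem \ref{core}). The result on recognition is deduced there. Section \ref{secmain} combines this circuit with an erasure correcting code to prove the main result.

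\section{$P_{\#}$-Matrices of Nullity One}\label{secphash}
We first recall the two notions with which we are concerned.

\begin{defn}[\cite{rs}]
A real square matrix $A$ is a $P_{\#}$-matrix if
$$x\in R(A),\ x*Ax\leq 0\quad\Longrightarrow\quad x=0.$$
\end{defn}

A solution of LCP$(A,q)$ that lies in $R(A)$ will be called a {\it range solution}. If $x,x'$ are solutions, $y=Ax+q$ and $y'=Ax'+q$, then
\begin{equation}\label{diff}
(x-x')*A(x-x')=-x*y'-x'*y\leq 0.
\end{equation}
This is why a $P_{\#}$-matrix admits at most one range solution for each $q$.

\begin{defn}[\cite{ssw}]
Let $K=\mathbb{R}^n_+\cap R(A)$ and let $K^*$ be its dual cone. Then $A$ is Karamardian if $K\neq\{0\}$ and there is $d\in{\rm int}(K^*)$ such that, for $t=0$ and $t=1$,
$$x\in K,\ Ax+td\in K^*,\ x^T(Ax+td)=0\quad\Longrightarrow\quad x=0.$$
\end{defn}

When $A$ is invertible, $K=K^*=\mathbb{R}^n_+$. Hence $P$-matrices are Karamardian, and invertible Karamardian matrices belong to $R_0$. The next term is modelled on conditional positive definiteness.

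\begin{defn}
A real square matrix $B$ is a {\it conditional $P$-matrix} if
$$e^Tx=0,\ x*Bx\leq 0\quad\Longrightarrow\quad x=0.$$
\end{defn}

\begin{pro}\label{border}
Let $B$ be a conditional $P$-matrix with $e^TB=e^T$. For $\kappa>0$, set
$$A=\begin{pmatrix} B&0\\ \kappa e^T&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\-1\end{pmatrix}.$$
$(a)$ $A$ is a $P_{\#}$-matrix of nullity one, and $K=\{(x,\kappa e^Tx):x\geq 0\}$.\\
$(b)$ If $B\notin R_0$, then LCP$(A,q)$ has a range solution. If $B\in R_0$, then it has no solution at all.\\
$(c)$ If $B+\kappa^2ee^T>0$, then $A$ is Karamardian.
\end{pro}
\begin{proof}
$(a)$ If $Bx=0$, then $e^Tx=e^TBx=0$, and so $x=0$. Thus $B$ is invertible and $A$ has nullity one. Since $e^TB=e^T$, the range of $A$ consists of the vectors $\hat x=(x,\kappa e^Tx)$. This gives the formula for $K$. We have $A\hat x=(Bx,\kappa e^Tx)$. If $\hat x*A\hat x\leq 0$, the last coordinate yields $e^Tx=0$, and the others yield $x*Bx\leq 0$. Hence $\hat x=0$.

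$(b)$ A nonzero solution $x$ of LCP$(B,0)$ may be scaled so that $\kappa e^Tx=1$, and then $(x,1)$ is a range solution of LCP$(A,q)$. Conversely, if $(x,\alpha)$ solves LCP$(A,q)$, then $x$ solves LCP$(B,0)$ and $\kappa e^Tx\geq 1$.

$(c)$ For $0\neq\hat x\in K$ we have $\hat x^TA\hat x=x^T(B+\kappa^2ee^T)x>0$. So $\hat x^T(A\hat x+te)>0$ for $t=0,1$, and one may take $d=e$.
\end{proof}

It is asked in \cite[Subsection 3.2]{ssw} whether every $P_{\#}$-matrix with $K\neq\{0\}$ is Karamardian. The construction above shows that this is not so.

\begin{ex}\label{notkar}
The matrix $B=\begin{pmatrix}-2&-3\\3&4\end{pmatrix}$ has unit column sums and fixes $(1,-1)^T$, so it is a conditional $P$-matrix. Hence
$$A=\begin{pmatrix}-2&-3&0\\3&4&0\\1&1&0\end{pmatrix}$$
is a $P_{\#}$-matrix, and $K$ is generated by $u=(1,0,1)^T$ and $v=(0,1,1)^T$. Note that $u^TAu=-1$ and $v^TAu=4$. For any $d\in{\rm int}(K^*)$, the nonzero vector $x=(u^Td)u\in K$ satisfies $u^T(Ax+d)=0$ and $v^T(Ax+d)>0$. Thus $Ax+d\in K^*$ and $x^T(Ax+d)=0$, so that $A$ is not Karamardian.
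\end{ex}

In view of Proposition \ref{border}, we look for conditional $P$-matrices with unit column sums whose membership in $R_0$ is hard to decide.

\section{Max-Linear Circuits}\label{seccirc}

\subsection{Definitions and First Observations}

\begin{defn}
A {\it (max-linear) circuit} is a finite sequence of nodes, some of which are designated as outputs. Each node is an input, or a rational linear combination of earlier nodes (possibly $0$), or a {\it gate} $w=\max(a,b)$, where $(a,b)$ is an ordered pair of earlier nodes.

A {\it variation} of the circuit assigns a real number $\dot w$ to every node $w$, in such a way that all the linear combinations are respected and, at each gate $w=\max(a,b)$,
$$(\dot w-\dot a)(\dot w-\dot b)\leq 0.$$
The circuit has {\it gain at most $\gamma$} if, in every variation, the norm of the output vector is at most $\gamma$ times the norm of the input vector.
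\end{defn}

Thus a variation may choose $\dot w$ anywhere between $\dot a$ and $\dot b$, independently at each gate. The gain depends on the circuit, and not merely on the function that it computes.

\begin{rem}\label{basic}
We read $\min(a,b)$ as $-\max(-a,-b)$, and form maxima of several nodes by iteration. The following facts are immediate.

$(i)$ Real multiples of variations are variations. Bounds on the gain multiply under composition.

$(ii)$ The variation of a maximum or a minimum lies in the convex hull of the variations of its arguments. So, if a circuit uses only $0$, negation, maxima, minima and convex combinations, then $|\dot w|\leq\Vert\dot z\Vert$ for every node $w$, where $z$ is the input vector. We call such a circuit {\it averaging}.

$(iii)$ In any circuit, $|\dot w|\leq L\Vert\dot z\Vert$, where $L$ is the product of the numbers $\max(1,\sum_j|c_j|)$ over all the linear nodes $\sum_jc_jw_j$. The number $L$ is computable in polynomial time.

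$(iv)$ We represent true by $1$ and false by $-1$. Then AND, OR and NOT become minimum, maximum and negation, so that every Boolean circuit is an averaging circuit. (The Boolean constant true is available as $\max(z_1,-z_1)$.)
\end{rem}

It is well known that fixed points of such circuits are described by LCPs; see, for instance, \cite{gbrs,mehta}. We need a version that keeps track of sign reversal.

Let $H$ be a circuit with $N$ gates and with as many outputs as inputs. Call $H$ {\it grounded} if all its outputs become identically zero when every gate is replaced by its first argument. For a grounded $H$ and $x\in\mathbb{R}^N$, replace the $i$th gate $w_i=\max(a_i,b_i)$ by $w_i=a_i+x_i$. The output vector is now linear in $(z,x)$ and vanishes for $x=0$. So it equals $Yx$ for some matrix $Y$, whatever the input $z$ may be. On choosing $z=Yx$, every node $w$ becomes a linear function $w(x)$, and the outputs equal the inputs. The {\it matrix of $H$} is the $N\times N$ matrix $M$ given by
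\begin{equation}\label{matrix}
(Mx)_i=w_i(x)-b_i(x);\qquad\text{note that}\quad x_i=w_i(x)-a_i(x).
\end{equation}
This matrix is computable in polynomial time. Indeed, the coefficients of any node as a linear form in $(z,x)$ are bounded by $(N+1)L$, and the product of the denominators occurring in $H$ is a common denominator for them.

\begin{lem}\label{dictionary}
Let $M$ be the matrix of a grounded circuit $H$.\\
$(a)$ If $x*Mx\leq 0$, then $\dot w=w(x)$ is a variation whose input and output vectors both equal $Yx$. Moreover, $\Vert x\Vert$ and $\Vert Mx\Vert$ are at most $2L\Vert Yx\Vert$.\\
$(b)$ If $H(z)=z$ for some $z\neq 0$, then $M\notin R_0$.\\
$(c)$ If $H$ has gain at most $\gamma<1$, then $M$ is a $P$-matrix. If $H$ has gain at most $1$, then $M\in P_0$.
\end{lem}
\begin{proof}
$(a)$ follows from \eqref{matrix} and Remark \ref{basic}$(iii)$.

$(b)$ Evaluate $H$ at $z$ and put $x_i=w_i-a_i$. With this $x$ and the input $z$, the modified circuit has the same node values as $H$. Hence $Yx=z$, so that $x\neq 0$ and these values are the $w(x)$. As $w_i=\max(a_i,b_i)$, equation \eqref{matrix} shows that $x$ solves LCP$(M,0)$.

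$(c)$ If $x*Mx\leq 0$, then $(a)$ gives $\Vert Yx\Vert\leq\gamma\Vert Yx\Vert$, whence $Yx=0$ and $x=0$. Now apply Theorem \ref{pthm}. If the gain is at most $1$, multiply the outputs by a rational $\theta\in(0,1)$. This replaces $Y$ by $\theta Y$ and produces a $P$-matrix that tends to $M$ as $\theta\to 1$.
\end{proof}

\subsection{Gain and Satisfiability}
The next result is the source of all the hardness in this article.

\begin{thm}\label{core}
Given a formula $\psi$ with $n$ variables and $m$ clauses, one can construct in polynomial time an averaging circuit $h$ with $n$ inputs and $n$ outputs such that:\\
$(a)$ $h(t)=t$ for every satisfying assignment $t\in\{\pm1\}^n$.\\
$(b)$ If $\psi$ is unsatisfiable, then $h$ has gain at most $1-\frac{1}{2mn}$.
\end{thm}
\begin{proof}
Write a literal as a pair $(j,\sigma)$ with $\sigma=\pm1$; it is true at $t$ when $t_j=\sigma$. We fix $i$ and construct the output $h_i$. For all $j,k\in\{1,\ldots,n\}$, take Boolean circuits of bounded size whose outputs $\alpha_{jk},\beta_{jk}$ satisfy, at $t\in\{\pm1\}^n$,
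$$(\alpha_{jk},\beta_{jk})=\begin{cases}(t_j,t_j)&\text{if }t_i=1,\\ (t_k,-t_k)&\text{if }t_i=-1.\end{cases}$$
Add the nodes
$$U_{(j,\sigma)}=\frac1n\sum_{k=1}^n\min(\sigma\alpha_{jk},\sigma\beta_{jk}),\qquad V_{(k,\sigma)}=\frac1n\sum_{j=1}^n\min(\sigma\alpha_{jk},-\sigma\beta_{jk}).$$
For a clause $C$, let $U_C=\max_{l\in C}U_l$ and $V_C=\max_{l\in C}V_l$. Finally, set
$$h_i=\frac1{2m}\sum_C(U_C-V_C).$$
This is an averaging circuit.

$(a)$ If $t_i=1$, then $U_{(j,\sigma)}=\sigma t_j$ and $V_{(k,\sigma)}=-1$. Since $t$ satisfies every clause, $U_C=1$ and $V_C=-1$ for all $C$, and so $h_i=1$. If $t_i=-1$, then $U_{(j,\sigma)}=-1$ and $V_{(k,\sigma)}=\sigma t_k$, which gives $h_i=-1$.

$(b)$ Consider a variation whose input has norm at most $1$. Then $|\dot w|\leq 1$ for all nodes. Put
$$\bar U_j=\tfrac12(\dot U_{(j,1)}+\dot U_{(j,-1)}),\qquad \bar V_k=\tfrac12(\dot V_{(k,1)}+\dot V_{(k,-1)}).$$
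Fix $j,k$ and write $a=\dot\alpha_{jk}$ and $b=\dot\beta_{jk}$. The variations of the two nodes $\min(\sigma\alpha_{jk},\sigma\beta_{jk})$, $\sigma=\pm1$, add up to at most $\max(a,b)+\max(-a,-b)=|a-b|$. Those of the two nodes $\min(\sigma\alpha_{jk},-\sigma\beta_{jk})$ add up to at least $\min(a,-b)+\min(-a,b)=-|a+b|$. Now $|a-b|+|a+b|=2\max(|a|,|b|)\leq 2$. Bounding all the other terms by $1$, we obtain
\begin{equation}\label{loss}
\bar U_j-\bar V_k\leq\frac{2(n-1)}{n}+\frac{|a-b|+|a+b|}{2n}\leq 2-\frac1n\qquad\text{for all }j,k.
\end{equation}

Choose $s\in\{\pm1\}^n$ with $\dot U_{(j,s_j)}\geq\dot U_{(j,-s_j)}$ for all $j$. Since $\psi$ is unsatisfiable, $s$ falsifies some clause $C$. Every literal of $C$ has the form $(j,-s_j)$, and $\dot U_{(j,-s_j)}\leq\bar U_j$. Hence $\dot U_C\leq\max_j\bar U_j$. Likewise, choose $s'$ with $\dot V_{(k,s'_k)}\leq\dot V_{(k,-s'_k)}$ for all $k$. A clause $C'$ falsified by $s'$ satisfies $\dot V_{C'}\geq\min_k\bar V_k$.

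By \eqref{loss}, $\dot U_C-\dot V_{C'}\leq 2-\frac1n$. Each of the other $2m-2$ terms in the sum defining $h_i$ contributes at most $1$. Therefore $\dot h_i\leq 1-\frac1{2mn}$. Passing to the negative of the variation gives the same bound for $-\dot h_i$.
\end{proof}

By iteration, the small loss in $(b)$ can be made almost total. We use Tseitin's standard encoding \cite{tseitin} of a Boolean circuit $\Gamma$. This is a formula with one variable and a bounded number of clauses for each node, whose satisfying assignments are exactly the lists of node values in the accepting computations of $\Gamma$.

\begin{cor}\label{detector}
Given a Boolean circuit $\Gamma$ with $n$ inputs and a rational $\epsilon\in(0,1)$, one can construct in polynomial time an averaging circuit $g$ with $n$ inputs and one output such that:\\
$(a)$ For $t\in\{\pm1\}^n$, $g(t)=1$ if $\Gamma$ accepts $t$, and $g(t)=0$ otherwise.\\
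$(b)$ If $\Gamma$ accepts no input, then $g$ has gain at most $\epsilon$.
\end{cor}
\begin{proof}
Let $y_1,\ldots,y_\nu$ be the nodes of $\Gamma$, with output $y_\nu$. Let $h$ be the circuit of Theorem \ref{core} for the Tseitin formula of $\Gamma$, which has $m$ clauses, say. The circuit $g$ first computes $y$, and then
$$y_0=\max(0,y_\nu),\qquad y'_j=\max(-y_0,\min(y_0,y_j))\quad(1\leq j\leq\nu).$$
It applies $h$ to $y'$ a total of $T=2m\nu\lceil\log_2(1/\epsilon)\rceil$ times, and outputs the last coordinate.

If $t$ is accepted, then $y'=y$ is fixed by $h$ and $g(t)=y_\nu=1$. If $t$ is rejected, then $y'=0$ and $g(t)=0$. If nothing is accepted, the gain is at most $(1-\frac1{2m\nu})^T\leq\epsilon$.
\end{proof}

\subsection{Consequences for Matrix Classes}
Theorem \ref{core} already yields the result on recognition.

\begin{thm}\label{sandwich}
From a formula $\varphi$ one can compute in polynomial time an invertible matrix which is a $P$-matrix if $\varphi$ is unsatisfiable, and which lies outside $Q_0\cup R_0\cup E_0$ if $\varphi$ is satisfiable.

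Hence every class $\mathcal C$ with $P\subseteq\mathcal C\subseteq Q_0\cup R_0\cup E_0$ is coNP-hard to recognize, and so is the class of Karamardian matrices.
\end{thm}
\begin{proof}
Take the circuit $h$ of Theorem \ref{core} for $\varphi$, and replace each output $h_i$ by $\min(\max(0,h_i),h_i)$. This preserves the function and the bounds on the gain, and makes the circuit grounded. Let $M$ be its matrix, multiplied by a positive integer so as to be integral. By Lemma \ref{dictionary}, $M\in P$ if $\varphi$ is unsatisfiable, and $M\in P_0\setminus R_0$ otherwise. In the latter case $M\notin Q$, by Theorem \ref{classes}.

To leave $E_0$ as well, we perturb by an exponentially small amount, in the spirit of \cite{mvv}. Let $N$ be the order of $M$, let $\beta=\max(1,\max_{i,j}|m_{ij}|)$, and put
$$\epsilon=(2^{N+1}N!\,\beta^N)^{-1},\qquad M'=M\oplus(M-\epsilon I).$$
Corresponding principal minors of $M$ and $M-\epsilon I$ differ by at most $\frac12$. So $M'\in P$ if $\varphi$ is unsatisfiable. If $\varphi$ is satisfiable and $x\neq 0$ solves LCP$(M,0)$, then $(M-\epsilon I)x$ is negative on the support of $x$. In this case, therefore, $M'\notin Q\cup R_0\cup E_0$.

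Test whether $M'$ is invertible and belongs to $S$; the second test is a linear program. If both hold, output $M'$, which is correct since $Q=Q_0\cap S$. Otherwise $M'\notin P$, so that $\varphi$ is satisfiable, and we output
$$\begin{pmatrix}0&1&0\\0&0&1\\1&0&0\end{pmatrix}\oplus\begin{pmatrix}-1&2\\1&-1\end{pmatrix}.$$
This matrix is invertible and belongs to $S$. Its first block is in $P_0\setminus R_0$ and its second is not in $E_0$. By Theorem \ref{classes}, it lies outside $Q_0\cup R_0\cup E_0$.

The assertion on Karamardian matrices follows since they include the $P$-matrices, and the invertible ones belong to $R_0$.
\end{proof}

\section{The Complexity of Range Solutions}\label{secmain}
So far, sign reversal has been excluded only for unsatisfiable formulas. When there is a unique satisfying assignment, some vectors must have their signs reversed, and we have to keep all of them off one hyperplane, chosen without knowledge of that assignment.

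The plan is as follows. We encode assignments by a code, and use Corollary \ref{detector} to test each possible pair of symbols at each pair of positions. By uniqueness, exactly one test at each pair of positions has a gain that is not negligible. If the variations of all the tests add up to zero, then averaging produces cancellation at a fixed proportion of the positions. A decoder spreads this loss to every coordinate, and so the variation cannot reproduce itself.

\subsection{A Decoding Circuit}
We use a product of Reed--Solomon codes, in the form of the low degree extension familiar from \cite{bfls}. Given $n$, let $k\geq 2$ be the least integer with $k^k\geq n$, and let $p$ be a prime with $6k^2<p\leq 12k^2$. Put
$$\Omega=\mathbb{F}_p^k,\qquad\delta=p^{-k^2},\qquad r=\lceil\log_2p\rceil.$$
Since $k^k\leq\max(4,n^3)$, the number $|\Omega|\leq k^{6k}$ is polynomial in $n$.

Fix distinct points $\omega_1,\ldots,\omega_n$ of the grid $\{0,\ldots,k-1\}^k\subseteq\Omega$. For $t\in\{\pm1\}^n$, let $c_t:\Omega\to\mathbb{F}_p$ be the polynomial, of degree less than $k$ in each variable, that equals $t_j$ at $\omega_j$ and vanishes on the rest of the grid. Fix an injection $\chi:\mathbb{F}_p\to\{\pm1\}^r$ such that $\chi(1)$ and $\chi(-1)$ have first coordinates $1$ and $-1$, respectively.

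\begin{lem}\label{decoder}
One can construct, in time polynomial in $n$, an averaging circuit $D$ with inputs $Z_v\in\mathbb{R}^r$ $(v\in\Omega)$ and output $z\in\mathbb{R}^n$ such that:\\
$(a)$ If $Z_v=\chi(c_t(v))$ for all $v$, then $z=t$.\\
$(b)$ Let $\rho\geq\theta\geq 0$. If a variation satisfies $\Vert\dot Z_v\Vert\leq\rho$ for all $v$, and $\Vert\dot Z_v\Vert\leq\rho-\theta$ for at least one sixth of the points $v$, then $\Vert\dot z\Vert\leq\rho-\delta\theta$.
\end{lem}
\begin{proof}
By a $d$-line we mean a line of $\Omega$ parallel to the $d$th axis. If $T$ is a $k$-element subset of the $d$-line through $v$, then Lagrange interpolation determines $c_t(v)$ from the values of $c_t$ on $T$. Let $I_{v,T}$ be a Boolean circuit performing this interpolation, with symbols represented through $\chi$. It has $rk=O(\log n)$ inputs, so even its truth table has polynomial size.

Put $Z^0=Z$. For $d=1,\ldots,k$, let $Z^d_v$ be the average of the vectors $I_{v,T}((Z^{d-1}_w)_{w\in T})$ over the $\binom pk\leq p^k$ such subsets $T$. The output $z_j$ is the first coordinate of $Z^k_{\omega_j}$. Under the hypothesis of $(a)$, $Z^d=Z$ for all $d$, and so $z=t$.

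For $(b)$, let $G_0=\{v:\Vert\dot Z_v\Vert\leq\rho-\theta\}$, and let $G_d$ be the union of the $d$-lines that contain at least $k$ points of $G_{d-1}$. All nodes have variations bounded by $\rho$. For $v\in G_d$, at least one of the subsets $T$ is contained in $G_{d-1}$. Applying Remark \ref{basic}$(ii)$ to this $I_{v,T}$, we obtain by induction that
$$\Vert\dot Z^d_v\Vert\leq\rho-p^{-kd}\theta\qquad(v\in G_d).$$
There are $p^{k-1}$ $d$-lines, and so $|G_d|\geq|G_{d-1}|-(k-1)p^{k-1}$. Hence
$$|G_k|\geq p^{k-1}\left(\tfrac p6-k(k-1)\right)>0.$$
By induction again, membership in $G_d$ does not depend on the first $d$ coordinates. Thus the nonempty set $G_k$ is all of $\Omega$, which proves $(b)$.
\end{proof}

\subsection{Sign Reversal on a Hyperplane}

\begin{thm}\label{hyper}
From a formula $\varphi$ one can compute in polynomial time a matrix $B$ with $e^TB=e^T$ such that:\\
$(a)$ If $\varphi$ is unsatisfiable, then $B$ is a $P$-matrix.\\
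$(b)$ If $\varphi$ is satisfiable, then $B\notin R_0$.\\
$(c)$ If $\varphi$ has exactly one satisfying assignment, then $B$ is a conditional $P$-matrix.
\end{thm}
\begin{proof}
{\it Step 1: The circuit.} Let $\varphi$ have $n$ variables, and retain the notation of the previous subsection. Put $\eta=\delta/16$ and $\epsilon=\eta/p^2$. For each index $s=(v,w,a,b)\in\Omega^2\times\mathbb{F}_p^2$, let $\Gamma_s$ be a Boolean circuit that accepts $t$ precisely when
$$t\text{ satisfies }\varphi,\qquad c_t(v)=a,\qquad c_t(w)=b.$$
There are polynomially many indices, and each $\Gamma_s$ can be built in polynomial time, as $c_t(v)$ is an explicit linear function of $t$ over $\mathbb{F}_p$. Let $g_s$ be the circuit that Corollary \ref{detector} provides for $\Gamma_s$ and $\epsilon$.

The circuit $H$ has an input $\xi_s=\xi_{vwab}$ and an output $g''_s$ for each $s$. It computes, in order,
\begin{align*}
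Z_v&=\frac1{2|\Omega|}\sum_{w\in\Omega}\ \sum_{a,b\in\mathbb{F}_p}(\xi_{vwab}+\xi_{wvba})\,\chi(a)\qquad(v\in\Omega),\\
z&=D(Z),\\
g'_s&=\max(g_s(z),0),\\
g''_s&=\max(0,g'_s).
\end{align*}
The last line makes $H$ grounded. Let $M$ be its matrix, $N$ the order of $M$, and $L$ the number in Remark \ref{basic}$(iii)$. Let $\ell\in\mathbb{R}^N$ be the indicator vector of the gates $g''_s$, and $\ell'$ that of the gates $g'_s$ and $g''_s$ together.

By \eqref{matrix}, the coordinate of $x$ at the gate $g''_s$ is $g''_s(x)=\xi_s(x)$. The coordinates of $Mx$ at the gates $g'_s$ and $g''_s$ are $g'_s(x)$ and $g''_s(x)-g'_s(x)$. Consequently,
\begin{equation}\label{ell}
\ell'^TMx=\ell^Tx=\sum_s\xi_s(x)\qquad\text{for all }x\in\mathbb{R}^N.
\end{equation}

{\it Step 2: Properties $(a)$ and $(b)$ for $M$.} The passage from $\xi$ to $Z$ has gain at most $p^2$. If $\varphi$ is unsatisfiable, every $g_s$ has gain at most $\epsilon$. Then $H$ has gain at most $p^2\epsilon=\eta<1$, and $M$ is a $P$-matrix by Lemma \ref{dictionary}.

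If $t$ satisfies $\varphi$, let $\xi_{vwab}$ be $1$ when $(a,b)=(c_t(v),c_t(w))$, and $0$ otherwise. Then $Z_v=\chi(c_t(v))$, $z=t$ and $g_s(z)=\xi_s$. Thus $H(\xi)=\xi\neq 0$, and $M\notin R_0$.

{\it Step 3: The case of a unique assignment.} Suppose that $t$ is the only satisfying assignment. We claim that
\begin{equation}\label{key}
x*Mx\leq 0\quad\Longrightarrow\quad\max(\Vert x\Vert,\Vert Mx\Vert)\leq 2L\,|\ell^Tx|.
\end{equation}
By Lemma \ref{dictionary}$(a)$ and \eqref{ell}, it suffices to prove that $\Vert\dot\xi\Vert\leq|\sum_s\dot\xi_s|$ in every variation of $H$ whose outputs equal its inputs. In such a variation $\Vert\dot\xi\Vert\leq\Vert\dot z\Vert$, as the passage from $z$ to the outputs is averaging. So, if the claim fails, then after scaling we have a variation of this kind with
$$\Vert\dot z\Vert=1\qquad\text{and}\qquad\Big|\sum_s\dot\xi_s\Big|<1.$$

Call $s=(v,w,a,b)$ {\it live} if $(a,b)=(c_t(v),c_t(w))$. If $s$ is not live, then $\Gamma_s$ accepts nothing, by the uniqueness of $t$, and hence $|\dot\xi_s|\leq\epsilon$. Let $f(v,w)$ be the value of $\dot\xi$ at the live index belonging to $(v,w)$, so that $|f|\leq 1$. Writing $\mathbb{E}$ for uniform averages, define
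$$\bar f=\mathbb{E}f,\qquad f_1(v)=\mathbb{E}_wf(v,w),\qquad f_2(v)=\mathbb{E}_wf(w,v),\qquad f_0=\tfrac12(f_1+f_2).$$
For each pair $(v,w)$, fewer than $p^2$ indices are not live. Therefore
$$|\bar f|\leq|\Omega|^{-2}+\eta\leq\tfrac12\qquad\text{and}\qquad\Vert\dot Z_v\Vert\leq|f_0(v)|+\eta\quad(v\in\Omega).$$
Expanding the square, we find that
$$0\leq\mathbb{E}\big(f(v,w)-f_1(v)-f_2(w)+\bar f\big)^2=\mathbb{E}f^2-\mathbb{E}f_1^2-\mathbb{E}f_2^2+\bar f^2.$$
It follows that
$$\mathbb{E}f_0^2\leq\tfrac12(\mathbb{E}f_1^2+\mathbb{E}f_2^2)\leq\tfrac12\left(1+\tfrac14\right)=\tfrac58.$$
By Markov's inequality, the proportion of points $v$ with $|f_0(v)|>\frac78$ is at most $\frac{40}{49}<\frac56$. Lemma \ref{decoder}$(b)$ now applies with $\rho=1+\eta$ and $\theta=\frac18$. It gives
$$1=\Vert\dot z\Vert\leq 1+\frac{\delta}{16}-\frac{\delta}{8},$$
a contradiction. This proves \eqref{key}.

{\it Step 4: Normalizing the column sums.} Let
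$$\widetilde M=\begin{pmatrix}M&0&0\\e^T&1&0\\-e^TM&0&1\end{pmatrix},$$
so that $e^T\widetilde M=e^T$. With $\tau=1/(8NL)$, define the positive vectors $u=(\ell,0,0)+\tau e$ and $u'=(\ell',0,0)+\tau e$. By \eqref{ell}, $u'^T\widetilde M=u^T$. Hence
$$B={\rm diag}(u')\,\widetilde M\,{\rm diag}(u)^{-1}$$
satisfies $e^TB=e^T$.

Positive diagonal scalings preserve the classes $P$ and $R_0$. If $M$ is a $P$-matrix, so is the block triangular matrix $\widetilde M$. If $x\neq 0$ solves LCP$(M,0)$, then $(x,0,e^TMx)$ solves LCP$(\widetilde M,0)$. Thus $(a)$ and $(b)$ follow from Step 2.

For $(c)$, we must show that a vector $\tilde x=(x,\alpha,\beta)$ with $\tilde x*\widetilde M\tilde x\leq 0$ and $u^T\tilde x=0$ is zero. The sign conditions read
$$x*Mx\leq 0,\qquad\alpha(\alpha+e^Tx)\leq 0,\qquad\beta(\beta-e^TMx)\leq 0.$$
The last two imply $|\alpha+e^Tx|\leq|e^Tx|$ and $|\beta|\leq|e^TMx|$. Using $u^T\tilde x=0$ and \eqref{key}, we get
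$$|\ell^Tx|=\tau\,|e^Tx+\alpha+\beta|\leq\tau N(\Vert x\Vert+\Vert Mx\Vert)\leq\tfrac12|\ell^Tx|.$$
So $\ell^Tx=0$. Then $x=0$ by \eqref{key}, and finally $\alpha=\beta=0$.
\end{proof}

\subsection{The Main Theorem and Its Consequences}
In the next statement, a reduction is a deterministic polynomial time map that takes each instance satisfying the promise of one problem to an instance that satisfies the promise of the other and has the same answer.

\begin{thm}\label{main}
Each of the following problems reduces to each of the others:\\
$(a)$ USAT.\\
$(b)$ Given a Karamardian $P_{\#}$-matrix $A$ of nullity one, decide whether LCP$(A,q)$ has a range solution for $q=(0,\ldots,0,-1)^T$.\\
$(c)$ Given a $P_{\#}$-matrix $A$ and a vector $q$, decide whether LCP$(A,q)$ has a range solution.\\
In particular, $(b)$ is NP-hard under randomized reductions, and has no polynomial time algorithm unless NP $=$ RP.
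\end{thm}
\begin{proof}
Let $\varphi$ have at most one satisfying assignment. The matrix $B$ of Theorem \ref{hyper} is then a conditional $P$-matrix with $e^TB=e^T$, and $B\notin R_0$ exactly when $\varphi$ is satisfiable. Proposition \ref{border}, with $\kappa=1+\max_{i,j}|b_{ij}|$, completes the reduction of $(a)$ to $(b)$. Problem $(b)$ is a special case of $(c)$.

Consider an instance of $(c)$ which has a range solution $x$, with support $J$. Every point $x'$ of the rational polyhedron defined by
$$x'\in R(A),\quad x'\geq 0,\quad Ax'+q\geq 0,\quad x'_i=0\ \ (i\notin J),\quad(Ax'+q)_i=0\ \ (i\in J)$$
is a range solution. By uniqueness, this polyhedron is $\{x\}$. Hence $x$ is rational, and its size is bounded by a fixed polynomial in the size of $(A,q)$. For any instance of $(c)$, construct a Boolean circuit that accepts exactly the range solutions of at most this size, written in lowest terms in a fixed format. Its Tseitin formula has one satisfying assignment if a range solution exists, and none otherwise. This reduces $(c)$ to $(a)$.

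The last assertion follows from Theorem \ref{vvthm}.
\end{proof}

\begin{rem}
By Proposition \ref{border}$(b)$, the negative instances produced above have no solution at all. So ordinary solvability is also hard for these matrices. Appending zero rows and columns to $A$, and zeros to $q$, gives the same hardness for every fixed positive nullity. At nullity zero, a range solution always exists.
\end{rem}

The result may be stated without any reference to complementarity.

\begin{cor}\label{inj}
USAT reduces to the following problem. Given $(n+1)\times n$ matrices $G,G'$ for which $F(v)=Gv+G'|v|$ is injective on $\mathbb{R}^n$, decide whether $F(v)=(0,\ldots,0,1)^T$ has a solution. Here $|v|$ is taken entrywise.
\end{cor}
\begin{proof}
Let $B$ be the matrix of Theorem \ref{hyper}, put $v^{\pm}=\frac12(|v|\pm v)$, and let $F(v)=(Bv^+-v^-,\,e^Tv^+)$. The map $v\mapsto v^+$ is a bijection from the solutions of $F(v)=(-q,\lambda)$ to the solutions $x$ of LCP$(B,q)$ with $e^Tx=\lambda$. As $B$ is a conditional $P$-matrix, \eqref{diff} shows that there is at most one such $x$. Thus $F$ is injective, and it takes the value $(0,1)$ exactly when $B\notin R_0$.
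\end{proof}

Finally, an adaptation of Megiddo's argument \cite{meg} shows that nullity one is strictly harder than nullity zero, whatever the complexity of the latter may be. We use the theorem of Boppana, H{\aa}stad and Zachos \cite{bhz} that the polynomial hierarchy collapses if unsatisfiability has an Arthur--Merlin protocol, that is, if coNP $\subseteq$ AM.

\begin{cor}
Unless the polynomial hierarchy collapses, problem $(b)$ of Theorem \ref{main} cannot be decided in polynomial time even with an oracle that accepts LCPs with $P$-matrices and returns their solutions.
\end{cor}
\begin{proof}
Otherwise there is such an oracle algorithm for USAT. Given a formula $\varphi$, Arthur draws polynomially many independent formulas $\varphi'$ as in Theorem \ref{vvthm}. Merlin supplies the oracle answers for the run of the algorithm on each of them. Arthur accepts if every answer solves the LCP in question and every run reports ``unsatisfiable'' within its time bound.

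If $\varphi$ is unsatisfiable, so is each $\varphi'$, and the true answers make Arthur accept. If $\varphi$ is satisfiable, then with probability at least $\frac23$ some $\varphi'$ has exactly one satisfying assignment. In the run on this formula, Theorem \ref{pthm}$(c)$ forces Merlin's answers one after another. So the run reports ``satisfiable'' and Arthur rejects. Thus coNP $\subseteq$ AM.
\end{proof}

\section{Concluding Remarks}
The sign condition that characterizes $P$-matrices continues to guarantee uniqueness when it is restricted to the range, but we have seen that the loss of a single dimension makes the resulting problem as hard as unambiguous satisfiability. The problem for $P$-matrices themselves remains open. Theorem \ref{main} and Corollary \ref{inj} do limit the form that a positive answer can take: unless NP $=$ RP, a polynomial time method must use the equality of the numbers of equations and unknowns, and cannot extend to injective systems with one more equation. Our reductions produce entries with polynomially many digits, and we do not know whether Theorem \ref{main} holds for matrices with bounded integer entries.

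\end{document}
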